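# An averaging proof of the exact grouping property of the OSCAR

Claude

*Autonomous unpublished manuscript*

**Summary.** The OSCAR is a penalized least squares method that can give correlated predictors exactly the same coefficient. Its grouping theorem concerns two standardized predictors with correlation $\rho$, and guarantees equality once the weight on the pairwise penalty exceeds $2\|\mathbf y\|\sqrt{2(1-\rho)}$. In this paper, the theorem is proved by comparing the estimate with just two vectors: zero, and the estimate with the two coefficients averaged. The proof involves no sorting of coefficients, no derivatives and no limits, and it does not need the original assumptions that the two coefficients be positive and distinct from the others. Changing one coordinate of the averaged vector gives the smaller threshold $2\|\mathbf y\|\sqrt{1-\rho^2}$ for equality in absolute value. Examples with two predictors show that, for $|\rho|<1$, the leading constant cannot be reduced in either threshold.

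**Key words:** Averaging; Correlation; Exact grouping; OSCAR; Penalization; Supervised clustering.

## 1. Introduction

Strong correlation among predictors makes a sparse regression model hard to interpret. The soil data analyzed by Bondell and Reich (2008) provide an example. Calcium and cation exchange capacity have correlation 0.94, and the LASSO (Tibshirani, 1996) keeps one or the other depending on how it is tuned. The OSCAR (Octagonal Shrinkage and Clustering Algorithm for Regression) keeps both and gives them a common coefficient.

Theorem 1 of Bondell and Reich (2008) quantifies this behavior by bounding, in terms of the correlation, the amount of penalization needed to tie two coefficients. Their proof rewrites the penalty as a weighted sum of sorted magnitudes, derives score equations on the active set, and subtracts two of them. The score equations hold for individual predictors only away from zeros and ties, so these are excluded by assumption. The argument parallels the one given by Zou and Hastie (2005) for the Elastic Net, and Jang et al. (2013) adapt it to a penalty on pairwise differences.

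Figueiredo and Nowak (2014, 2016) remove the assumptions on zeros and ties and extend the result to ordered weighted $L_1$ penalties. Their work is the closest to the present paper. It rests on a lemma showing that a Pigou–Dalton transfer, which moves some magnitude from a larger coefficient to a smaller one, reduces the sorted penalty by a definite amount.

This paper gives a proof directly from the pairwise definition of the penalty. Averaging two unequal coefficients lowers the penalty, and a difference of two squares then yields the threshold. Both comparison vectors have been used before. Zou and Hastie (2005) average the coefficients of *identical* predictors under a strictly convex penalty, and they bound the residual by a comparison with zero, as do Bondell and Reich. For nonnegative coefficients, the penalty inequality (3) below is the endpoint case, for OSCAR weights, of the transfer lemma of Figueiredo and Nowak (2014). The contribution here is to check that inequality without ranks, and to combine the two comparisons so that no first-order condition or expansion of the loss is needed. The same argument also gives a sharper threshold.

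Section 2 states the results, and Section 3 compares the proof with the earlier ones. Section 4 discusses related penalties. The whole proof of the grouping theorem is in Appendix A, and the refinements are proved in Appendix B.

## 2. Grouping by averaging

### 2.1 *Formulation*

Let $\mathbf y\in\mathbb R^n$ be a centered response, and let $\mathbf X$ have centered columns $\mathbf x_1,\dots,\mathbf x_p$ of unit Euclidean length, with $p\ge2$. The sample correlations are then $\rho_{ij}=\mathbf x_i^T\mathbf x_j$. For tuning parameters $\lambda_1\ge0$ and $\lambda_2>0$, the OSCAR penalty is

$$
P(\boldsymbol\beta)=\lambda_1\sum_{k=1}^p|\beta_k|+\lambda_2\sum_{k<l}\max\{|\beta_k|,|\beta_l|\}. \tag{1}
$$

An *OSCAR estimate* is any minimizer $\hat{\boldsymbol\beta}$ of

$$
F(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+P(\boldsymbol\beta). \tag{2}
$$

No condition is placed on the rank of $\mathbf X$, and the minimizer need not be unique.

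### 2.2 *Exact grouping property*

**Theorem 1.** *Let $\hat{\boldsymbol\beta}$ be any OSCAR estimate in the setting of Section 2.1, with any $\lambda_1\ge0$. If*

$$
\lambda_2>2\|\mathbf y\|\sqrt{2(1-\rho_{ij})},
$$

*then $\hat\beta_i=\hat\beta_j$.*

Appendix A gives the proof.

Bondell and Reich (2008) assert the existence of a threshold $\lambda_0$, with $0\le\lambda_0\le2\|\mathbf y\|\sqrt{2(1-\rho_{ij})}$, such that $\lambda_2>\lambda_0$ forces $\hat\beta_i=\hat\beta_j$ for every $\lambda_1>0$. They assume that the predictors are signed to make all coefficients nonnegative, and that $\hat\beta_i$ and $\hat\beta_j$ are positive and differ from the remaining coefficients. Taking $\lambda_0$ equal to the bound, Theorem 1 gives their statement in full, without these assumptions.

### 2.3 *Sharp thresholds*

Averaging moves the fitted values along $\mathbf x_i-\mathbf x_j$. The same saving in the penalty can be had by moving along $\mathbf x_i-\rho_{ij}\mathbf x_j$, the residual from regressing one predictor on the other. This vector is shorter, which leads to the following refinement.

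**Theorem 2.** *Let $\hat{\boldsymbol\beta}$ be any OSCAR estimate in the setting of Section 2.1, with any $\lambda_1\ge0$. If*

$$
\lambda_2>2\|\mathbf y\|\sqrt{1-\rho_{ij}^2},
$$

*then $|\hat\beta_i|=|\hat\beta_j|$.*

**Theorem 3.** *Let $p=2$, fix standardized predictors with $|\rho_{12}|<1$, and let $C<2$. If the leading factor 2 in Theorem 1 or Theorem 2 is replaced by $C$, then that theorem fails for some centered $\mathbf y$ and some $\lambda_1,\lambda_2>0$. For Theorem 2, the counterexample can be chosen with $\hat\beta_1>\hat\beta_2>0$.*

Both are proved in Appendix B.

Remark: Under the sign convention of Bondell and Reich, equal magnitudes are equal coefficients. Their bound therefore improves to $\lambda_0\le2\|\mathbf y\|\sqrt{1-\rho_{ij}^2}$. The new bound is $\sqrt{(1+\rho_{ij})/2}$ times the old one, so the original was already nearly optimal at high positive correlation.

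## 3. Comparison with earlier proofs

Each proof must control the penalty and the loss. Table 1 lists the steps used for each.

Table 1: *Steps in three proofs of the grouping theorem.*

| Proof | Penalty | Loss | Zeros and ties |
|---|---|---|---|
| Bondell and Reich (2008) | Sorted form; grouped active set; locally constant weights; gap between weights | Score equations; Cauchy–Schwarz; residual bound | Excluded |
| Figueiredo and Nowak (2014) | Sorted form; transfer lemma, proved by tracking changes of rank | Expansion of the squares along the transfer; Cauchy–Schwarz; residual bound | Allowed |
| Appendix A | Terms of (1) compared in pairs | Triangle inequality; comparison with zero; difference of squares | Allowed |

The final calculation of Bondell and Reich is itself brief, but it depends on the sorted representation and the score equations developed in their Section 2.2. The transfer argument avoids score equations at the cost of a separate lemma on sorted sums. Appendix A has no preparatory results and no case distinctions, and it uses nothing about the OSCAR beyond definitions (1) and (2).

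## 4. Discussion

The OSCAR penalty enters the proof of Theorem 1 only through three facts: it is nonnegative, it vanishes at zero, and it satisfies the averaging inequality (3). The simplification therefore extends to the other exact grouping theorems mentioned in Section 1.

Consider first the ordered weighted penalty $\sum_k w_k|\beta|_{[k]}$, where $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$, $w_p\ge0$, and $w_k-w_{k+1}\ge\lambda_2>0$ for all $k<p$. The pairwise maxima sum to $\sum_k(p-k)|\beta|_{[k]}$. This penalty is thus (1), with $\lambda_1=0$, plus

$$
R(\boldsymbol\beta)=\sum_k u_k|\beta|_{[k]},\qquad u_k=w_k-\lambda_2(p-k).
$$

The $u_k$ are nonnegative and nonincreasing, so by the rearrangement inequality $R(\boldsymbol\beta)$ is the maximum of $\sum_k u_{\pi(k)}|\beta_k|$ over permutations $\pi$. Hence $R$ is convex, symmetric in the coordinates, and nondecreasing in each $|\beta_k|$. The averaged vector is the midpoint of $\hat{\boldsymbol\beta}$ and its image under the exchange of coordinates $i$ and $j$, so averaging cannot increase $R$, and (3) still holds. The proofs of Theorems 1 and 2 then apply unchanged. The first recovers the squared error threshold of Figueiredo and Nowak (2016), whose loss carries a factor of $1/2$.

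Next, suppose that each maximum in (1) is replaced by $|\beta_k-\beta_l|$. Averaging removes the term $|\hat\beta_i-\hat\beta_j|$, and the rest of the penalty is convex and symmetric in coordinates $i$ and $j$. Thus (3) holds with $2\lambda_2$ in place of $\lambda_2$, and $\lambda_2>\|\mathbf y\|\sqrt{2(1-\rho_{ij})}$ forces $\hat\beta_i=\hat\beta_j$. This is the threshold of Jang et al. (2013), without their distinctness assumption.

## Appendix A

*Proof of Theorem 1.*

Suppose that the two coefficients differ, say $\hat\beta_i=m+d$ and $\hat\beta_j=m-d$ with $d>0$. Let $\mathbf b$ be $\hat{\boldsymbol\beta}$ with both replaced by $m$.

This lowers the maximum for the pair $\{i,j\}$ from $|m|+d$ to $|m|$. The other terms of (1) that involve $i$ or $j$ come in pairs, and the sum of each pair does not increase. Indeed, since $|m+d|+|m-d|\ge2|m|$,

$$
\max\{|m+d|,a\}+\max\{|m-d|,a\}\ \ge\ 2\max\{|m|,a\},
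$$

where $a=0$ gives the two $L_1$ terms and $a=|\hat\beta_k|$ gives the two maxima involving an index $k\ne i,j$. Hence

$$
P(\mathbf b)+\lambda_2d\le P(\hat{\boldsymbol\beta}). \tag{3}
$$

Put $r=\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|$ and $s=\sqrt{r^2+\lambda_2d}$, so that (3) reads $s^2+P(\mathbf b)\le F(\hat{\boldsymbol\beta})$. As $P(\mathbf b)\ge0$, the comparisons $F(\hat{\boldsymbol\beta})\le F(\mathbf 0)$ and $F(\hat{\boldsymbol\beta})\le F(\mathbf b)$ give, respectively,

$$
s\le\|\mathbf y\|\qquad\text{and}\qquad s\le\|\mathbf y-\mathbf X\mathbf b\|\le r+\|\mathbf X(\hat{\boldsymbol\beta}-\mathbf b)\|.
$$

Since $r\le s$, it follows that

$$
\lambda_2d=(s+r)(s-r)\le2\|\mathbf y\|\,\|\mathbf X(\hat{\boldsymbol\beta}-\mathbf b)\|. \tag{4}
$$

But $\mathbf X(\hat{\boldsymbol\beta}-\mathbf b)=d(\mathbf x_i-\mathbf x_j)$ has length $d\sqrt{2(1-\rho_{ij})}$, so (4) contradicts the hypothesis on $\lambda_2$. ∎

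## Appendix B

*Proof of Theorem 2.*

Reversing the sign of a predictor together with its coefficient changes neither the criterion nor $\rho_{ij}^2$, so take $\hat\beta_i,\hat\beta_j\ge0$. Suppose that $\hat\beta_i=m+d$ and $\hat\beta_j=m-d$ with $d>0$. Define $\mathbf b$ as in Appendix A, except that now

$$
b_j=m-d+\rho_{ij}d.
$$

Since $m-d\ge0$ and $|\rho_{ij}|\le1$, one has $|b_j|\le m$. The penalty is nondecreasing in each $|\beta_k|$, so (3) remains true, and (4) follows from it as before. This time $\mathbf X(\hat{\boldsymbol\beta}-\mathbf b)=d(\mathbf x_i-\rho_{ij}\mathbf x_j)$ has length $d\sqrt{1-\rho_{ij}^2}$, and (4) again contradicts the hypothesis. ∎

*Proof of Theorem 3.*

Write $\rho=\rho_{12}$, and set $\lambda_2=1$ and $\lambda_1=\varepsilon>0$. Consider the two choices

$$
\begin{aligned}
&\text{(a)}\quad \boldsymbol\beta^*=(\varepsilon,-\varepsilon)^T, &&\mathbf v=(\varepsilon+\tfrac12,\,-\varepsilon-\tfrac12)^T;\\
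&\text{(b)}\quad \boldsymbol\beta^*=(2\varepsilon,\varepsilon)^T, &&\mathbf v=(\varepsilon+1,\,\varepsilon)^T.
\end{aligned}
$$

Both $(\beta_1-\beta_2)/2$ and $\beta_1$ are at most $\max\{|\beta_1|,|\beta_2|\}$. So in each case $\mathbf v^T\boldsymbol\beta\le P(\boldsymbol\beta)$ for all $\boldsymbol\beta$, with equality at $\boldsymbol\beta^*$.

Let $\mathbf e=\tfrac12\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf v$ and $\mathbf y=\mathbf X\boldsymbol\beta^*+\mathbf e$. This response is centered because it lies in the span of the predictors. Using $2\mathbf X^T\mathbf e=\mathbf v$,

$$
F(\boldsymbol\beta)\ \ge\ \|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\mathbf v^T\boldsymbol\beta\ =\ F(\boldsymbol\beta^*)+\|\mathbf X(\boldsymbol\beta-\boldsymbol\beta^*)\|^2 .
$$

Since $\mathbf X$ has rank two, $\boldsymbol\beta^*$ is the unique OSCAR estimate. Its coefficients are unequal in case (a), and positive and unequal in case (b).

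As $\varepsilon\to0$, the response tends to

$$
\frac{\mathbf x_1-\mathbf x_2}{4(1-\rho)}\quad\text{in case (a)},\qquad
\frac{\mathbf x_1-\rho\,\mathbf x_2}{2(1-\rho^2)}\quad\text{in case (b)}.
$$

Thus $\|\mathbf y\|\sqrt{2(1-\rho)}\to1/2$ in case (a), and $\|\mathbf y\|\sqrt{1-\rho^2}\to1/2$ in case (b). Because $\lambda_2=1>C/2$, for small $\varepsilon$ case (a) satisfies the modified hypothesis of Theorem 1 and case (b) satisfies that of Theorem 2, while the respective conclusions fail. ∎
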